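\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Exact Posterior Adaptation From Sampled Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Posterior Adaptation From Sampled Labels}
\institute{}
\maketitle

\begin{abstract}
Adapting a classifier to new class priors requires dividing by the original priors, which cannot be done directly when the posteriors and priors are seen only through sampled labels. We give a method that draws a label exactly from the adapted posterior using only such samples, and prove that its expected number of samples is optimal on every input, up to an absolute constant. Allowing any fixed total variation error below $1/2$ saves at most a constant factor. For a correct posterior model, the average cost has the order of the coupon collector time of the original priors, whatever the new priors are. With $n$ equal original priors it is asymptotically $n\ln n$, and the leading constant is sharp.
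\end{abstract}

\section{Introduction}

The standard way to move a classifier to new class priors is to reweight its posteriors \cite{Saerens}. For a test example $T$ and classes $C_1,\dots,C_n$, write $p_i=P(C_i|T)$ for the posteriors, $\pi_i=P(C_i)$ for the original priors, and $q_i=\hat P(C_i)$ for the new priors. Bayes' Rule gives the adapted posteriors
\begin{equation}
r_i=\hat P(C_i|T)=\frac{p_iq_i}{\pi_iZ},\qquad Z=\sum_j\frac{p_jq_j}{\pi_j}
\label{eqn:update}
\end{equation}

In \cite{Davis}, Davis obtains the scaled likelihoods $p_i/\pi_i$ as the Perron eigenvector of
\begin{equation}
A=I-\mathrm{diag}(\pi)+p\,\pi^{\top}
\label{eqn:A}
\end{equation}
This matrix contains no division, and it describes a Markov chain that can be run without knowing any probabilities. Draw one label from $\pi$ and one from $p$, and move to the second label if the first equals the current state. The original priors can therefore be divided out using labels alone. This is useful when a classifier returns sampled answers instead of scores and the two populations are available only as streams of labels. It also raises the question of how many labels the adaptation really needs.

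Producing exact samples from other samples is the subject of Bernoulli factories \cite{Keane}. In \cite{Nacu}, the bias of one coin is divided by that of another, given bounds known in advance. In \cite{Morina}, an exact sampler is constructed for any rational map between open probability simplices. The general cost bound given there is exponential in the degree, and Eqn.~\ref{eqn:update} has degree $n+1$ once its denominators are cleared. The methods of \cite{PW96,PW98} sample exactly from an unknown Markov chain, and are used in \cite{Fotakis} with pairwise comparisons. For $A$ they give a cost of order $n^2$ even when all probabilities are equal. In \cite{Powering}, an integer power of one unknown distribution is sampled at a cost that matches a lower bound for exact samplers on every input. The method closest to ours is ensemble rejection sampling \cite{ERS}, which normalizes a batch of importance weights by a quantity that leaves out the selected sample. It assumes a known bound on the weights. We borrow its leave-out idea.

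None of these results gives the cost of dividing by an unknown distribution. The difficulty is that the ratios $q_i/\pi_i$ have no known bound, and a class that has {\em not yet appeared} among the original labels may carry nearly all of the adapted posterior. We present an exact sampler that needs no bounds on any of the probabilities, together with a matching lower bound on every input. The lower bound holds even for samplers that are only roughly correct.

\section{Approach}

Assume that $n\ge2$ and that the {\em input} $(p,q,\pi)$ consists of positive probability vectors. A {\em draw} returns three independent labels, one from each vector. A {\em sampler} knows only $n$, may use its own randomness, and stops almost surely after some number $N$ of independent draws with an output label $L$. Its {\em cost} is $\E N$. It has {\em error} $\epsilon$ if the law of $L$ is within total variation distance $\epsilon$ of $r$ for every input, and it is {\em exact} if $\epsilon=0$. A method that queries the three sources separately needs no more draws than queries, so our lower bounds cover it too.

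For the analysis only, number the classes so that $\pi_1\le\pi_2\le\dots\le\pi_n$. Let $b_i=\max(p_i,q_i)/(\pi_iZ)$ and define
\begin{equation}
\Gamma=\max_k\frac{\ln k}{\pi_k},\qquad
K=\max\left\{\frac1{\pi_2},\ \max_i b_i,\ \frac{1-r_1}{\pi_1},\ \max_{k\ge2}\sqrt{\frac{b_k}{\pi_1}}\right\}
\label{eqn:GK}
\end{equation}
The quantity $\Gamma$ measures the time needed to see all but one of the classes under the original priors. The quantity $K$ measures how sensitive $r$ is to small changes of the input. Put $\Lambda=\max(\Gamma,K)$.

We now ask, {\it can one exact sampler be as cheap as every other sampler, on every input?} Up to a constant it can, by the following two bounds.

\medskip
\noindent{\bf Upper bound.} {\it For every $\eta>0$ there are an exact sampler and a constant $c_\eta$, depending only on $\eta$, such that for every $n$ and every input}
\begin{equation}
\E N\le(1+\eta)\Gamma+c_\eta K
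\label{eqn:upper}
\end{equation}

\noindent{\bf Lower bound.} {\it Every sampler with error $\epsilon<1/2$ satisfies, on every input,}
\begin{equation}
\E N\ge\max\left\{(1-\epsilon)\Gamma-4\sqrt{K\Gamma},\ \frac{(1-2\epsilon)^2}{16}K\right\}
\label{eqn:lower}
\end{equation}

Separating the cases $\Gamma\ge256K$ and $\Gamma<256K$ in Eqn.~\ref{eqn:lower} gives $\E N\ge(1-2\epsilon)^2\Lambda/4096$. Thus the optimal cost has order $\Lambda$, with constants independent of $n$. When $K/\Gamma\to0$ the leading constants agree as well. The best use of an allowed error $\epsilon$ is then to guess with probability $\epsilon$ and otherwise run the exact sampler. The restriction $\epsilon<1/2$ is necessary, as a fair coin has error $1/2$ for two classes.

We will use three consequences of Eqn.~\ref{eqn:GK}:
\begin{equation}
K\ge n-1,\qquad \frac1Z\le K,\qquad \frac1{Z\pi_1}\le2K^2
\label{eqn:facts}
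\end{equation}
The first holds because $(n-1)\pi_2\le1$, and the second because $p_i\ge\pi_i$ for some $i$. For the third, add $r_1/(Z\pi_1)=p_1q_1/(Z\pi_1)^2\le K^2$ and $(1-r_1)/(Z\pi_1)\le K^2$. We will also use
\begin{equation}
\int_0^\infty\min\Big(1,\sum_{k\ge2}k^{-y}\Big)dy\le2+\sum_{k\ge2}\frac1{k^2\ln k}<3
\label{eqn:integral}
\end{equation}

\subsection{Proof of an exact solution}

The sampler works in rounds. A {\em round of size $t$} takes an independent Poisson($t$) number of labels from each source, at a cost of at most $3t$. Let $D=(U,V,W)$ hold the class counts from $p$, $q$, and $\pi$. All $3n$ counts are independent Poisson variables, with means $tp_i$, $tq_i$, and $t\pi_i$. Define
\begin{equation}
Y_i(D)=\frac{U_iV_i}{W_i+1},\qquad S(D)=\sum_iY_i(D)
\label{eqn:Y}
\end{equation}

Choosing class $i$ with probability $Y_i/S$ would be biased, so we change the normalizer. Let $d_i=(e_i,e_i,-e_i)$, where $e_i$ is the $i$th unit vector. Passing from $D$ to $D-d_i$ removes a label $i$ from each of the first two samples and {\em adds} one to the sample from $\pi$. For an array of counts $H=(u,v,w)$, put
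\begin{equation}
g(H)=\frac{1}{\max_jS(H+d_j)}\quad\text{if all }w_j\ge1,\qquad g(H)=0\quad\text{otherwise}
\end{equation}
The round returns $i$ with probability $Y_i(D)\,g(D-d_i)$, taken as zero if $U_iV_i=0$. These probabilities sum to at most one, since the choice $j=i$ shows that $g(D-d_i)\le1/S(D)$. With the remaining probability the round fails.

For any $H$ with $w_i\ge1$, the Poisson probabilities satisfy
\begin{equation}
\frac{P(D=H+d_i)}{P(D=H)}=\frac{tp_i}{u_i+1}\cdot\frac{tq_i}{v_i+1}\cdot\frac{w_i}{t\pi_i}=\frac{tZr_i}{Y_i(H+d_i)}
\end{equation}
Summing over the values $H$ of $D-d_i$ gives
\begin{equation}
P(\text{the round returns }i)=r_i\,a(t),\qquad a(t)=tZ\,\E g(D)
\label{eqn:exact}
\end{equation}
The factor $a(t)$ does not depend on $i$. Therefore a round of any size succeeds with probability $a(t)$, and the output of a successful round has exactly the law $r$. The calculation remains valid if $g(H)$ is multiplied by any function of $H$ with values in $[0,1]$.

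\subsection{Proof of the order of the cost}

Fix $t\ge\Lambda$ and $0<\theta<1$. Write $\mu_k=t\pi_k$ and $\delta=K/t\le1$. For $k\ge2$ we have $\mu_k\ge\ln k$ and $1/\mu_k\le\delta$. Let $G$ be the event that $W_k\ge\theta\mu_k$ for all $k\ge2$. The rarest class is treated separately, because $\mu_1$ may be far below one.

When $W_k\ge1$, Eqn.~\ref{eqn:Y} gives
\begin{equation}
S(D+d_k)-S(D)=\frac{Y_k(D)+U_k+V_k+1}{W_k}
\end{equation}
Hence, if $G$ holds and $W_1\ge1$, then $\max_jS(D+d_j)\le\alpha/W_1+\beta$, where
\begin{align}
\alpha&=(U_1+1)(V_1+1), & \beta&=\Big(1+\frac\delta\theta\Big)S'+\frac R\theta,\\
S'&=\sum_{k\ge2}Y_k(D), & R&=\max_{k\ge2}\frac{U_k+V_k+1}{\mu_k}
\end{align}
The count $W_1$ is independent of $(\alpha,\beta,G)$. The Poisson identity $\E[W_1f(W_1)]=\mu_1\E f(W_1+1)$ (see \cite{Chen}) therefore yields
\begin{equation}
a(t)\ge tZ\,\E\frac{\mathbf 1_GW_1}{\alpha+\beta W_1}=\E\frac{\mathbf 1_G}{X},\qquad X=\frac{\alpha+\beta(W_1+1)}{tZ\mu_1}
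\end{equation}
As $X>0$ and $1/X\ge2-X$, it follows that
\begin{equation}
1-a(t)\le2P(G^c)+\E X-1,\qquad
\E X=\frac{\E\alpha}{tZ\mu_1}+\Big(1+\frac1{\mu_1}\Big)\frac{\E\beta}{tZ}
\label{eqn:X}
\end{equation}

We bound the contributions of $\alpha$, $S'$, and $R$ in turn. By Eqns.~\ref{eqn:GK} and \ref{eqn:facts},
\begin{equation}
\frac{\E\alpha}{tZ\mu_1}=\frac{(tp_1+1)(tq_1+1)}{t^2Z\pi_1}\le r_1+2\delta+2\delta^2\le r_1+4\delta
\label{eqn:part1}
\end{equation}
Since $\E[1/(W_k+1)]=(1-e^{-\mu_k})/\mu_k$, we have $\E S'\le tZ(1-r_1)$, and so
\begin{equation}
\Big(1+\frac\delta\theta\Big)\Big(1+\frac1{\mu_1}\Big)\frac{\E S'}{tZ}\le\Big(1+\frac\delta\theta\Big)(1-r_1+\delta)\le1-r_1+\frac{3\delta}\theta
\label{eqn:part2}
\end{equation}

For $R$, let $b=\max_{k\ge2}b_k$. A Poisson variable of mean $\nu$ exceeds $2\nu+x$ with probability at most $e^{(e-1)\nu-2\nu-x}\le e^{-x}$. For $k\ge2$ the mean of $U_k+V_k$ is at most $2bZ\mu_k$, so
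\begin{equation}
P\left(\frac{U_k+V_k}{\mu_k}>4bZ+y\right)\le e^{-y\mu_k}\le k^{-y}\qquad(y>0)
\end{equation}
A union bound, Eqn.~\ref{eqn:integral}, and $1/\mu_k\le1$ give $\E R\le4bZ+4$. Consequently
\begin{equation}
\Big(1+\frac1{\mu_1}\Big)\frac{\E R}{\theta tZ}\le\frac4\theta\left(\frac bt+\frac b{t^2\pi_1}+\frac1{tZ}+\frac1{t^2Z\pi_1}\right)\le\frac{20\delta}\theta
\label{eqn:part3}
\end{equation}

Adding Eqns.~\ref{eqn:part1}, \ref{eqn:part2}, and \ref{eqn:part3} gives $\E X\le1+27\delta/\theta$. The Poisson Chernoff bound states that $P(W_k\le\theta\mu_k)\le e^{-h(\theta)\mu_k}$, with $h(\theta)=1-\theta+\theta\ln\theta$. Thus Eqn.~\ref{eqn:X} becomes
\begin{equation}
1-a(t)\le2\sum_{k=2}^ne^{-h(\theta)t\pi_k}+\frac{27K}{\theta t}\qquad(t\ge\Lambda)
\label{eqn:fail}
\end{equation}

The {\em doubling sampler} runs rounds of sizes $1,2,4,\dots$ on fresh draws until one succeeds. Taking $\theta=1/2$, for which $h(\theta)>1/7$, shows that every round with $t\ge256\Lambda$ fails with probability at most $1/4$. The first such size $t_0$ is less than $512\Lambda$. The sampler therefore stops almost surely, is exact by Eqn.~\ref{eqn:exact}, and has cost
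\begin{equation}
\E N\le3t_0+3t_0\sum_{m\ge0}\Big(\frac24\Big)^m=9t_0<5000\Lambda
\label{eqn:doubling}
\end{equation}

\subsection{Proof of the leading constant}
\label{sec:leading}

Doubling wastes a constant fraction of the labels in finding the right size. To obtain Eqn.~\ref{eqn:upper} we add an {\em opening round}, which reads its size from the labels and then reuses them. For $n\le3$ we omit this round.

Give the labels of the three sources the arrival times of independent Poisson processes of rate one. A round of size $t$ then uses the labels that arrive by time $t$. Let $\omega$ be the stream from $\pi$, and let $\sigma_m(\omega)$ be the first time at which at most $m$ classes remain unseen in it. If $\omega'$ is $\omega$ with one label inserted, then
\begin{equation}
\sigma_3(\omega)\le\sigma_2(\omega')\le\sigma_2(\omega)\le\sigma_1(\omega')\le\sigma_1(\omega)
\label{eqn:interlace}
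\end{equation}

Choose $\kappa>0$ with $e^{2\kappa}<1+\eta$, and draw $\xi$ uniformly from $[0,1]$. For integers $l$, set $s_l=e^{\kappa(l+\xi)}$ and $J_l=(s_{l-1},s_l]$. The opening round finds the interval $J_l$ containing $\sigma_2(\omega)$ and runs a round of size $\tau=s_{l+1}$ on all labels up to that time. If this returns $i$, it forms $\omega'$ by inserting a label $i$ at a uniform time in $[0,\tau]$. It {\em confirms} $i$ as the output if both $\sigma_1(\omega')$ and $\sigma_2(\omega')$ lie in $J_l$. If no label is confirmed, we run the doubling sampler on fresh draws.

We first check exactness, with $\xi$ fixed. For each $l$, consider the round of {\em fixed} size $s_{l+1}$ followed by the confirmation test for $J_l$. By Eqn.~\ref{eqn:interlace}, passing this test already implies $\sigma_2(\omega)\in J_l$. The probability that the opening round confirms $i$ is therefore the sum over $l$ of the probabilities that these fixed rounds confirm $i$. In a fixed round, given $D$, the arrival times are independent and uniform, and so is the inserted time. The probability of passing the test is thus a function of $W+e_i$, and it is the same function for every $i$. This only multiplies $g(D-d_i)$ by a function of $D-d_i$. By Eqn.~\ref{eqn:exact} each term of the sum is proportional to $r_i$, and the combined sampler is exact.

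We next bound the cost. If two classes are unseen then one has index at least two. Since $\Gamma\pi_k\ge\max(\ln k,\Gamma/K)$ for $k\ge2$,
\begin{equation}
P(\sigma_1(\omega)>y\Gamma)\le\Phi(y):=\sum_{k=2}^ne^{-y\Gamma\pi_k}\le\sum_{k\ge2}\min\big(k^{-y},e^{-y\Gamma/K}\big)
\label{eqn:Phi}
\end{equation}
Hence $\E\sigma_1(\omega)\le3\Gamma$ by Eqn.~\ref{eqn:integral}. The size $\tau$ is a stopping time and $\tau\le e^{2\kappa}\sigma_1(\omega)$. By Wald's second identity, the number of arrivals by time $\tau$ in each process has mean squared deviation $\E\tau$ from $\tau$. The opening round uses as many draws as the largest of these three numbers, so it costs at most $\E\tau+\sqrt{3\E\tau}$. With Eqn.~\ref{eqn:doubling}, the total cost is always at most $c\Lambda$, where $c$ depends only on $\kappa$.

Now take any sequence of inputs with $K/\Gamma\to0$. Then $\Gamma\to\infty$. The index $k$ attaining $\Gamma$ also tends to infinity, since $\ln k=\Gamma\pi_k\ge\Gamma/K$. Dominated convergence in Eqn.~\ref{eqn:Phi} gives $\Phi(y)\to0$ for each $y>1$, and then $\E\sigma_1(\omega)\le(1+o(1))\Gamma$. The opening round therefore costs at most $(e^{2\kappa}+o(1))\Gamma$.

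For $y<1$, the classes $1,\dots,k$ are independently unseen at time $y\Gamma$, each with probability at least $k^{-y}$. As $k^{1-y}\to\infty$, we get $P(\sigma_3(\omega)>y\Gamma)\to1$. Thus $\sigma_3(\omega)/\Gamma$ and $\sigma_1(\omega)/\Gamma$ both tend to one in probability. Because $\xi$ is uniform and independent of $\omega$, with probability tending to one both times lie in the interval $J_{l^*}$ that contains $\Gamma$.

On this event the confirmation test always passes, by Eqn.~\ref{eqn:interlace}, and the opening round agrees with the round of size $s_{l^*+1}\ge e^\kappa\Gamma$. This size does not depend on the labels. Choose $\theta$ small enough that $h(\theta)e^\kappa>1$. By Eqn.~\ref{eqn:fail}, that round fails with probability at most
\begin{equation}
2\Phi\big(h(\theta)e^\kappa\big)+\frac{27K}{\theta\Gamma}\ \longrightarrow\ 0
\end{equation}
The doubling sampler therefore adds only $o(\Gamma)$ to the cost.

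We have shown that $\limsup\E N/\Gamma\le e^{2\kappa}<1+\eta$ along every such sequence. Hence there is $x_\eta\in(0,1]$ such that $\E N\le(1+\eta)\Gamma$ whenever $K\le x_\eta\Gamma$. On all other inputs $\E N\le c\Lambda\le cK/x_\eta$. This proves Eqn.~\ref{eqn:upper}.

\subsection{Proof that no sampler does better}

Fix an input and a sampler with error $\epsilon<1/2$. We obtain the two terms of Eqn.~\ref{eqn:lower} from the standard two-point and second moment methods.

\paragraph{The bound in $K$.}
Measure the distance between inputs by the sum of the three total variation distances. Draws from two inputs within distance $\rho$ can be coupled so that each draw differs with probability at most $\rho$. Run the sampler on both with the same private randomness. The outputs differ with probability at most $\sum_{m\ge1}P(N\ge m)\rho=\rho\,\E N$, where $N$ refers to the given input.

Changing one entry of a probability vector by $x$ and renormalizing moves it by at most $|x|$. The renormalization cancels in Eqn.~\ref{eqn:update}, so we ignore it when computing the {\em weights} $p_iq_i/\pi_i$. To {\em shrink} an entry means to make it positive but sufficiently close to zero.

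Put $\gamma=1-2\epsilon$, $\lambda=4/\gamma$, and $\rho=\lambda/K$. Say that a class {\em wins} if its weight is at least $\lambda$ times the total of the others, and {\em loses} if it is at most $1/\lambda$ times that total. Whichever term attains $K$, one class can be made to win and to lose within distance $\rho$ of the given input.
\begin{enumerate}
\item Let $K=1/\pi_2$. Class 1 wins if we shrink $\pi_1$ and loses if we shrink $\pi_2$.
\item Let $K=b_i$, where by symmetry $b_i=q_i/(\pi_iZ)$. Adding $\rho$ to $p_i$ gives class $i$ weight at least $\lambda Z$, so it wins. It loses if we shrink $p_i=r_i/K$.
\item Let $K=(1-r_1)/\pi_1$. Class 1 wins if we shrink $\pi_1\le1/K$. Adding $\rho$ to $\pi_1$ leaves it with weight at most $Z\pi_1/\rho=Z(1-r_1)/\lambda$, so it loses.
\item Let $K^2=b_k/\pi_1$ with $k\ge2$, where by symmetry $b_k=q_k/(\pi_kZ)$. Class 1 wins if we shrink $\pi_1=b_k/K^2\le1/K$. Now add $\rho/2$ to both $\pi_1$ and $p_k$. Class 1 has weight at most $2Z\pi_1/\rho$ and class $k$ has weight at least $\rho b_kZ/2$. The ratio is at most $4/\lambda^2\le1/\lambda$, so class 1 loses.
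\end{enumerate}
On the two modified inputs, the probabilities that the sampler outputs this class differ by at least $1-2/\lambda-2\epsilon=\gamma/2$. By the coupling they differ by at most $2\rho\,\E N$. Therefore $\E N\ge\gamma/(4\rho)=\gamma^2K/16$.

\paragraph{The bound in $\Gamma$.}
Let $x=\sqrt{K/\Gamma}$. We may assume $x<1/4$, as the bound is otherwise trivial. Let $k\ge2$ attain $\Gamma$. Using Eqn.~\ref{eqn:facts},
\begin{equation}
\ln k=\Gamma\pi_k\ge x^{-2},\qquad \pi_k=\frac{\ln k}\Gamma\le\frac{n-1}\Gamma\le x^2\le x
\end{equation}
Put $m=\lfloor(1-2x)\Gamma\rfloor$. For $j\le k$, let $F_j$ be the event that class $j$ is absent from the first $m$ labels from $\pi$, and let $f_j=P(F_j)=(1-\pi_j)^m$. Then
\begin{equation}
f_j\ge f_k\ge\exp\Big(-\frac{m\pi_k}{1-\pi_k}\Big)\ge k^{-(1-x)},\qquad
\zeta:=\frac1{kf_k}\le e^{-1/x}\le x^2
\end{equation}

If $\pi_j$ is sent to zero, with renormalization, then $r_j\to1$. The probability of $\{N\le m,\ L\ne j\}$ is a polynomial in the input, so its value at the limit is at most $\epsilon$. At that limit the first $m$ draws have the same law as the original draws conditioned on $F_j$. Hence
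\begin{equation}
P(N\le m,\ L\ne j\mid F_j)\le\epsilon
\label{eqn:unseen}
\end{equation}

Let $Q=\frac1k\sum_{j\le k}\mathbf 1_{F_j}/f_j$, which has mean one. For $i\ne j$ we have $P(F_i\cap F_j)=(1-\pi_i-\pi_j)^m\le f_if_j$, so the variance of $Q$ is at most $\zeta$. By Eqn.~\ref{eqn:unseen},
\begin{equation}
\E\big[Q\,\mathbf 1_{N\le m}\big]=\frac1k\sum_{j\le k}P(N\le m\mid F_j)\le\epsilon+\frac1k\sum_{j\le k}\frac{P(L=j)}{f_j}\le\epsilon+\zeta
\end{equation}
Thus $P(N\le m)\le\epsilon+\zeta+\E|Q-1|\le\epsilon+2x$, and
\begin{equation}
\E N\ge(m+1)P(N>m)\ge(1-2x)(1-\epsilon-2x)\Gamma\ge(1-\epsilon-4x)\Gamma
\end{equation}
This completes the proof of Eqn.~\ref{eqn:lower}.

\subsection{Relationship to the Eigenvector Solution}

For equal new priors, $r$ is the Perron eigenvector of the matrix $A$ in Eqn.~\ref{eqn:A}, scaled to sum to one. It can then be sampled by coupling from the past \cite{PW96}. Each draw defines the map that sends the label from $\pi$ to the label from $p$ and fixes all other classes. Such maps are composed until the result is constant.

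Suppose that $p$ and $\pi$ are also uniform. The number of maps required has the same law in either order of composition. In the forward order, $k$ distinct states merge into $k-1$ with probability $k(k-1)/n^2$ per draw. The cost is therefore
\begin{equation}
\sum_{k=2}^n\frac{n^2}{k(k-1)}=n(n-1)
\end{equation}
Guarantees in terms of hitting or cover times \cite{PW98} are of no smaller order, as this chain takes $n^2$ steps on average to reach a specified other class. On the same input $\Gamma=n\ln n$ and $K=n$, so Eqn.~\ref{eqn:upper} reduces the cost to $(1+\eta)n\ln n+c_\eta n$.

\subsection{Label Sampling Procedure}

To draw a label from the adapted posterior of a test example, start with $t=1$.
\begin{enumerate}
\item Collect a fresh, independent Poisson($t$) number of labels from each source, and form the counts $D=(U,V,W)$.
\item If $S(D)>0$, propose class $i$ with probability $Y_i(D)/S(D)$.
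\item If a class $i$ was proposed and $W_j\ge1$ for every $j\ne i$, output $i$ with probability
\begin{equation}
\frac{S(D)}{\max_jS(D-d_i+d_j)}
\end{equation}
\item If nothing was output, double $t$ and return to Step 1.
\end{enumerate}
This is the doubling sampler, and it has no tuning parameters. Each sum in Step 3 differs from $S(D)$ in at most two terms, so a round needs $O(n)$ arithmetic operations after counting. The opening round of Sect.~\ref{sec:leading} is needed only for the sharp leading constant.

\section{Example}

We first trace one round with two classes. Suppose that $U=(3,2)$, $V=(4,1)$, and $W=(2,3)$. Then $Y=(4,0.5)$ and $S(D)=4.5$, while $S(D-d_1+d_2)=3.5$ and $S(D-d_2+d_1)=10$. The round returns $C_1$ with probability $4/4.5$, returns $C_2$ with probability $0.5/10$, and fails with probability $11/180$.

Next consider a deployed classifier whose posteriors are positive and correct for the original priors, such as the Gaussian model in \cite{Davis}. Let $\E_T$ and $\hat\E_T$ denote averages over test examples under the original and new priors. By Bayes' Rule, $Z=\hat P(T)/P(T)$ is the density ratio of the two populations. Therefore
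\begin{equation}
\hat\E_T\frac1Z=1,\qquad \hat\E_T\,r_1=\frac{q_1}{\pi_1}\E_T\,p_1=q_1
\end{equation}
From Eqn.~\ref{eqn:GK} we have $(q_1/Z+1-r_1)/(2\pi_1)\le K\le(1+1/Z)/\pi_1$. Averaging gives
\begin{equation}
\frac1{2\pi_1}\le\hat\E_TK\le\frac2{\pi_1}
\label{eqn:average}
\end{equation}

The optimal average cost thus has order $\Gamma+1/\pi_1$. This is also the order of the coupon collector time $\E\sigma_0(\omega)$, the expected number of original labels needed to see every class. Indeed, the union bound in Eqn.~\ref{eqn:Phi} gives $\E\sigma_0(\omega)\le3\Gamma+1/\pi_1$, and waiting for classes $1,\dots,k$ takes at least $(1+\frac12+\dots+\frac1k)/\pi_k$ on average. Neither the new priors nor the class likelihoods affect the order of the cost.

If the original priors happen to be equal, then $\Gamma=n\ln n$ and $\hat\E_TK\le2n$. By Eqn.~\ref{eqn:lower} and Jensen's inequality, every sampler with error $\epsilon<1/2$ has average cost at least
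\begin{equation}
(1-\epsilon)\,n\ln n-6n\sqrt{\ln n}
\end{equation}
The exact sampler of Eqn.~\ref{eqn:upper} has average cost at most $(1+\eta)n\ln n+2c_\eta n$.

A single test example can behave quite differently from the average. Take three classes with $p\propto(s,1,s^5)$, $q\propto(s,s^5,1)$, and $\pi\propto(s^5,s,1)$, and let $s\to0$. Then $\Gamma$ and the first three terms of $K$ are $O(1/s)$, but $\sqrt{b_2/\pi_1}\sim s^{-3/2}$. The optimal cost has order $s^{-3/2}$, so the last term of $K$ cannot be dropped. This cost is far below the roughly $s^{-5}$ draws needed to see $C_1$ once under the original priors, although $C_1$ is almost always the output.

\section{Summary}

We gave a method for drawing a label exactly from an adapted posterior when the original posterior and both sets of priors are available only through samples. Its cost has order $\max(\Gamma,K)$ on every input, and no sampler with a fixed error below $1/2$ has a cost of smaller order on any input. When $\Gamma$ dominates, the leading constant is determined as well. For a correct posterior model, dividing out the original priors costs on average about as much as seeing each of their classes once. We have not optimized the coefficient of $K$, and we have charged the three sources equally. The best trade-off when classifier queries cost more than prior labels remains to be found.

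\end{document}
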